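# The Cost of Optimality in Bregman Gradient Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Gao and Huang (2022) proved that Bregman gradient policy optimization (BGPO) and its variance-reduced version (VR-BGPO) reach a small Bregman gradient in polynomially many steps. We determine how far this guarantee can be strengthened on tabular MDPs, where every stationary policy is optimal. Let $S$ be the number of states and $N=\log(1/\epsilon)/\log(1/\gamma)$. For every bounded, symmetric, steep statewise mirror map, such as the entropy, and every constant step size, exact mirror ascent needs $S^{N\pm O(\log(2/(1-\gamma)))}$ iterations in the worst case to find an $\epsilon$-optimal policy. The lower bound uses two actions, deterministic transitions and uniform initialization. It also holds for BGPO and VR-BGPO with sampled trajectories. We further quantify the effect of their averaging step. With the entropy and mirror step size $1\le\lambda\le S$, averaging replaces the base $S$ by $S/\lambda$ in both the upper and the lower bound.

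## 1 Introduction

Mirror descent enters reinforcement learning (RL) in two ways. Policy mirror descent (PMD) weights the divergence at each state by the current occupancy of that state. It reaches an optimal policy at a rate independent of the number of states (Xiao, 2022; Lan, 2023). The framework of Huang et al. (2022) instead places a Bregman divergence on the parameter space. It takes a mirror step along an estimated policy gradient and averages the result with the previous iterate. Its two algorithms, BGPO and VR-BGPO, find a point with Bregman gradient at most $\epsilon$ from $\tilde O(\epsilon^{-4})$ and $\tilde O(\epsilon^{-3})$ trajectories.

Huang et al. stop at stationarity because a general policy class has no hidden convexity. Tabular policies do have it, and projected policy gradient, the Euclidean member of their framework, finds a near-optimal tabular policy in polynomial time (Agarwal et al., 2021). This raises a question:

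> *Can the guarantee of BGPO be upgraded to optimality on tabular MDPs for other mirror maps, and at what cost?*

We answer it for fixed statewise mirror maps. Value iteration reaches accuracy $\epsilon$ in $N=\log(1/\epsilon)/\log(1/\gamma)$ sweeps. With a steep mirror map, each further sweep's worth of progress can multiply the running time by about $S$, and this is the worst that can happen. Our contributions are the following.

a) We construct MDPs on which mirror ascent with a steep map needs $S^{N-O(\log(2/(1-\gamma)))}$ iterations, for any constant step size. The bound extends to BGPO and VR-BGPO with momentum and sampled trajectories.

b) We prove an upper bound with exponent $\lceil N\rceil+1$. The ratio of the two exponents tends to one as $\epsilon\to0$, and also as $\gamma\to1$. For maps that are not steep, the dependence on $S$ is at most linear.

c) We show that the averaging step can give an exponential speedup. For the entropy it changes the base from $S$ to $S/\lambda$, and we prove that this cannot be improved.

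**Table 1.** Worst-case iterations to reach an $\epsilon$-optimal tabular policy with exact gradients, for fixed $\gamma$ and $\epsilon$. Here $N'$ stands for $N\pm O(\log(2/(1-\gamma)))$. The softmax bound is for small steps, small constant $\epsilon$ and $\gamma$ near one.

| Algorithm | Reference | Complexity |
|---|---|---|
| Projected policy gradient | Agarwal et al. (2021) | $S^{O(1)}$ |
| PMD | Xiao (2022); Lan (2023) | $O(1)$ |
| Softmax policy gradient | Li et al. (2023) | at least $S^{2^{\Omega(1/(1-\gamma))}}$ |
| Steep map, no averaging, any $\lambda\ge1$ | Theorems 1, 3 | $S^{N'}$ |
| Entropy, averaging weight $1/2$, $1\le\lambda\le S$ | Theorems 1, 3 | $(S/\lambda)^{N'}$ |
| Non-steep map, no averaging, $\lambda\ge1$ | Theorem 3 | $O(S)$ |

## 2 Related Works

### 2.1 Upper Bounds for Mirror Descent in RL

In PMD the occupancy weights in the divergence cancel those in the policy gradient, and the analyses of Xiao (2022) and Lan (2023) rely on this. A fixed mirror map gives no such cancellation. Bhandari and Russo (2021) obtain linear convergence for fixed maps under exact line search. Fatkhullin and He (2024) analyze nonconvex stochastic mirror descent under a stronger Bregman stationarity measure.

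Policy gradient under the Hadamard parameterization has the same small-step limit as entropic mirror ascent. Liu et al. (2023) prove an $O(1/k)$ rate for it, with a constant that depends on the smallest probability given to optimal actions during the run. Our upper bounds contain no such quantity. As $\lambda\to\infty$, the averaged update tends to the conservative policy iteration update of Kakade and Langford (2002). Our results locate the scale of $\lambda$ at which its fast convergence appears.

### 2.2 Lower Bounds

Arjevani et al. (2023) established the oracle lower bounds $\epsilon^{-4}$ and $\epsilon^{-3}$ for stationarity. Paczolay et al. (2026) transferred them to a black-box model of policy optimization. These results concern the rate, whereas ours concern the criterion. Chen et al. (2024) showed that mirror descent can stall arbitrarily long when started near a spurious stationary point. Our runs start at the uniform policy.

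Two works are closest to ours. Li et al. (2023) proved an exponential lower bound for softmax policy gradient, and we borrow their layout of a chain with exits and auxiliary states that raise occupancies. The softmax update of a logit carries a vanishing factor $\pi(a|s)$. Mirror ascent has no such factor, and Theorem 3 shows that their bound is false for it.

Anagnostides et al. (2026) proved that follow-the-regularized-leader needs exponential time in potential games at inverse-polynomial accuracy. They exploit the time needed to undo a large dual variable, and so do we. In an MDP this effect alone is insufficient, since PMD shares it and converges quickly. Our new ingredient is a gadget that gives a state high occupancy while its dual variable falls and low occupancy while it recovers.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\Delta x_k=x_{k+1}-x_k$. For $\gamma,\epsilon\in(0,1)$ and $\lambda>0$, put
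$$\kappa=1-\gamma,\qquad N=\frac{\log(1/\epsilon)}{\log(1/\gamma)},\qquad \bar\lambda=\max\{1,\lambda\}.$$

### 3.2 Markov Decision Process

Our MDPs have $S$ states, actions $\{0,1\}$, rewards in $[0,1]$ and a uniform initial state. The parameter $\theta\in\Theta=[0,1]^S$ plays action 1 at state $s$ with probability $\theta(s)$. Values are normalized to $[0,1]$:
$$V(s)=\kappa\,\mathbb E\Big[\sum_{t\ge0}\gamma^tr_t\,\Big|\,\text{start at }s\Big],\qquad Q(s,a)=\kappa r(s,a)+\gamma\,\mathbb E[V(s')\mid s,a].$$
The objective is $J(\theta)=\frac1S\sum_sV(s)$, with maximum $J^*$. Let $A(s)=Q(s,1)-Q(s,0)$. The occupancy $d(s)\in[1/S,1/\kappa]$ is the expected discounted number of visits to $s$. By the policy gradient theorem, $g=\nabla J(\theta)$ has entries
$$g(s)=d(s)A(s).$$
A subscript $k$ means evaluation at the iterate $\theta_k$.

### 3.3 Bregman Gradient Policy Optimization

We consider mirror maps $\psi(\theta)=\sum_sh(\theta(s))$. The function $h:[0,1]\to\mathbb R$ is continuous, differentiable on $(0,1)$, 1-strongly convex, and symmetric: $h(x)=h(1-x)$. Put
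$$D(x,y)=h(x)-h(y)-h'(y)(x-y),\qquad B=h(0)-h(1/2),\qquad \bar B=B+10.$$
Call $h$ *steep* if $h'(0+)=-\infty$. In that case $\phi=(h')^{-1}:\mathbb R\to(0,1)$ is increasing and 1-Lipschitz, with $\phi(0)=1/2$.

Starting from $\theta_1\equiv1/2$, the update of Huang et al. is
$$\tilde\theta_{k+1}=\arg\max_{\theta\in\Theta}\Big\{\lambda\langle v_k,\theta\rangle-\sum_sD(\theta(s),\theta_k(s))\Big\},\qquad \theta_{k+1}=\theta_k+\eta_k(\tilde\theta_{k+1}-\theta_k),\tag{1}$$
where $\eta_k\in(0,1]$. We measure time by the cumulative step size:
$$\alpha_k=\lambda\eta_k,\qquad t_k=\sum_{j<k}\alpha_j<\bar\lambda k.$$

*Exact gradients* means $v_k=g_k$. The sampled algorithms draw one trajectory $\tau_k$ at $\theta_k$ and form a gradient estimate $\hat g(\tau_k|\theta_k)$. They set $v_1=\hat g(\tau_1|\theta_1)$ and
$$v_{k+1}=\beta_{k+1}\hat g(\tau_{k+1}|\theta_{k+1})+(1-\beta_{k+1})(v_k+Y_{k+1}).$$

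- **BGPO** uses $\eta_k=b(m+k)^{-1/2}$, $\beta_{k+1}=c\eta_k$ and $Y_{k+1}=0$.
- **VR-BGPO** uses $\eta_k=b(m+k)^{-1/3}$, $\beta_{k+1}=c\eta_k^2$ and $Y_{k+1}=\hat g(\tau_{k+1}|\theta_{k+1})-\rho_{k+1}\hat g(\tau_{k+1}|\theta_k)$. Here $\rho_{k+1}$ is the probability of $\tau_{k+1}$ under $\theta_k$ divided by its probability under $\theta_{k+1}$.

## 4 A Hard Family of MDPs

### 4.1 Construction

Let $\gamma\ge1/2$. Let $M$ be the least integer with $(3/4)^M\le\kappa/(2^{12}\bar B)$, and suppose that
$$n:=\lceil N\rceil-M-5\ge1.$$
Note that $M=O(\log(\bar B/\kappa))$, and crudely $M\le4\bar B/\kappa$. For $0\le i\le n$ define
$$W_i=\gamma^{M+i},\qquad y_i=\kappa W_i\frac{i+1}{i+2},\qquad \delta_i=\frac{\kappa W_i}{2(i+1)(i+2)}.$$
Then $y_0=2\delta_0$ and $y_i-\gamma y_{i-1}=2\delta_i$ for $i\ge1$. Put $\delta=\delta_n$ and $\Lambda=2^{25}\bar B/\delta^5$. Since $\delta\ge\kappa\epsilon/(2N^2)$, the constant $\Lambda$ is bounded by a polynomial in $\bar B$, $1/\kappa$ and $1/\epsilon$.

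An action *exits with payoff $y$* if it earns reward $y$ and moves to an absorbing state with reward $y$. Its $Q$-value is then $y$. For $S\ge\Lambda^2$, the MDP $\mathcal M(S)$ consists of $n+3$ such absorbing states and the states below. Unspecified rewards are zero.

- **Lock** $l_1,\dots,l_M$. Action 0 exits with payoff 0. Action 1 moves from $l_a$ to $l_{a-1}$, and at $l_1$ it exits with payoff 1.
- **Gates** $s_0,\dots,s_n$. Action 0 at $s_i$ exits with payoff $y_i$. Action 1 moves to $s_{i-1}$, or to $l_M$ if $i=0$.
- **Valves** $w_1,\dots,w_n$. Action 0 at $w_i$ moves to $s_i$. Action 1 earns reward $\delta/(16\kappa)$ and moves to a relay state $w_i'$, from which both actions lead to $s_{i-1}$.
- **Feeders.** Each valve has $F=\lfloor\delta S/32\rfloor$ states from which both actions lead to it. From every remaining state, both actions lead to $s_n$.

Since $M+4n+4+nF\le\kappa S$, at least $\gamma S$ states feed $s_n$.

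### 4.2 Advantages and Occupancies

Each valve has the constant occupancy $\mu=(1+\gamma F)/S\in[\delta/64,\delta/16]$. A non-absorbing state is visited at most once, so it has $d\le1$. An absorbing state has $A=0$. Hence $|g(s)|\le1$ everywhere.

From $V(s_i)=y_i+\theta(s_i)A(s_i)$ we obtain
$$A(s_0)=W_0\prod_a\theta(l_a)-2\delta_0,\qquad A(s_{i+1})=\gamma\theta(s_i)A(s_i)-2\delta_{i+1},\tag{2}$$
$$A(w_i)=\gamma(1-\theta(s_i))A(s_i)+\delta/16.\tag{3}$$
Define the *leaks* $\ell(0)=\theta(s_0)d(s_0)$ and $\ell(i)=\theta(s_i)d(s_i)+\mu\theta(w_i)$ for $i\ge1$. Summing the flows into each gate gives
$$\gamma^2\mu\theta(w_1)\le d(s_0)\le 2/S+\ell(1),\qquad d(s_i)=\gamma\mu(1-\theta(w_i))+x(i)\quad(i\ge1),\tag{4}$$
where $0\le x(i)\le1$, and $x(i)\le2/S+\ell(i+1)$ when $i<n$.

Call gate $i$ *blocked* if $A(s_i)\le-\delta_i$. By (2):

- **(G1)** Gate 0 is blocked if every lock coordinate is at most $3/4$.
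- **(G2)** Gate $i+1$ is blocked if gate $i$ is blocked, and also if $\theta(s_i)\le\delta$.

The idea is as follows. While gate $i$ is blocked, its valve sends it occupancy of order $\mu$, so its dual variable falls at a rate independent of $S$. Once the gate is unblocked, the bonus in (3) makes the valve switch before the gate has recovered. The rest of the recovery takes place at occupancy $O(1/S)$, and gate $i+1$ stays blocked throughout.

## 5 Convergence Analysis

All proofs are in Appendix A. We use the following assumptions.

**Assumption 1.** The function $h$ is steep, $\gamma\ge1/2$ and $n\ge1$.

**Assumption 2.** The function $\phi$ has a positive derivative, and $\log\phi'$ is 1-Lipschitz.

**Assumption 3.** Either $\eta_k\equiv1$, or $D(1,\cdot)$ is convex.

Assumptions 2 and 3 serve only to control the averaging step. The entropy $h(x)=x\log x+(1-x)\log(1-x)$ satisfies both. Suitably scaled Tsallis entropies of index in $(0,1)$ satisfy Assumption 2, and the Euclidean map satisfies Assumption 3.

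### 5.1 Lower Bound with Exact Gradients

**Theorem 1.** *Let Assumption 1 hold, put $C=18\Lambda^2/\kappa^2$, and run (1) with exact gradients and any $\lambda>0$.*

*(a) If $\eta_k\equiv1$ and $S\ge C^2$, there is a deterministic MDP with $S$ states on which*
$$J^*-J(\theta_k)>\epsilon\quad\text{whenever}\quad t_k<\bar\lambda\,(S/C)^n.$$

*(b) If Assumption 2 holds and $S\ge C^2\bar\lambda$, there is a deterministic MDP with $S$ states on which, for every sequence $\eta_k\in(0,1]$,*
$$J^*-J(\theta_k)>\epsilon\quad\text{whenever}\quad t_k<\bar\lambda\,\big(S/(C\bar\lambda)\big)^n.$$

**Remark 1.** Take $\epsilon=1/2$, $\lambda\le1$ and $S=\lceil C^2\rceil$, and let $\gamma\to1$. The MDP has $\mathrm{poly}(1/\kappa)$ states, yet the gap exceeds half the range of values for $\exp(\Omega(\kappa^{-1}\log\kappa^{-1}))$ iterations.

**Remark 2.** The guarantee cannot be upgraded to ordinary stationarity either. For $\lambda\le\kappa^2/8$, Lemma 2 shows that the Bregman gradients $\mathcal B_k=(\theta_k-\tilde\theta_{k+1})/\lambda$ satisfy $\sum_k\alpha_k\|\mathcal B_k\|^2\le2$. While the gap exceeds $\epsilon$, however, (6) below gives a state with $A(s)(\theta^*(s)-\theta(s))>\kappa\epsilon$, where $\theta^*$ is optimal. Hence $\|\mathrm{Proj}_\Theta(\theta_k+g_k)-\theta_k\|\ge\kappa\epsilon/S$ throughout the exponentially long period of Remark 1.

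### 5.2 Lower Bound for BGPO and VR-BGPO

Huang et al. require bounded scores and a finite horizon. We therefore use
$$\pi_\theta(1|s)=\zeta+(1-2\zeta)\theta(s),\qquad \zeta=S^{-3},\qquad H=\lceil\log^2S\rceil,$$
and let $\tilde J(\theta)$ be the normalized $H$-step return of $\pi_\theta$. The estimator is
$$\hat g(\tau|\theta)=\sum_{t<H}G_t\nabla\log p_t(\theta).$$
Here $p_t(\theta)$ is the probability that $\pi_\theta$ gives to the action taken at step $t$. The weight $G_t\in[0,1]$ is either the whole normalized discounted return or its part from step $t$ on.

The four assumptions of Huang et al. then hold on $\Theta$. Their constant $L$ is proportional to a bound on the Hessian of the log-policy, which here is at least $(1-2\zeta)^2/\zeta^2$. Thus, for fixed $b,m,c$, both of their theorems require $\lambda=O(\zeta^2)$. The next result covers this entire range.

**Theorem 2.** *Fix $h,\gamma,\epsilon$ satisfying Assumptions 1 and 2. Fix $K_0>0$, and fix $b,m,c>0$ such that all $\eta_k,\beta_{k+1}\le1$. Run BGPO or VR-BGPO on $\mathcal M(S)$ with any $0<\lambda\le K_0\zeta^2$. For all sufficiently large $S$, with probability at least $1-\mathrm{polylog}(S)/S$,*
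$$\max_\Theta\tilde J-\tilde J(\theta_k)>\epsilon\quad\text{for all }k\text{ with }t_k<(S/\Lambda)^n.$$

**Remark 3.** In particular, both algorithms need more than $(S/\Lambda)^n$ trajectories, whichever iterate they return. The bound is on the cumulative step size, so it is not caused by the smallness of $\lambda$.

### 5.3 Upper Bounds

**Theorem 3.** *Let Assumption 3 hold and run (1) with exact gradients on any MDP of Section 3.2. There is a constant $C'$, bounded by a polynomial in $\bar B$, $1/\kappa$ and $1/\epsilon$, such that $\|V^*-V_k\|_\infty\le\epsilon$ in each of the following cases:*

*(a) $t_k\ge\bar\lambda\,(C'S)^{\lceil N\rceil+1}$.*

*(b) $h$ is the entropy, all $\eta_j\le1/2$, and $t_k\ge C'\bar\lambda\,(1+C'S/\bar\lambda)^{\lceil N\rceil+1}$.*

*(c) $h$ is not steep and $t_k\ge C'(\lambda+|h'(0)|S)$.*

**Remark 4.** Let $\eta_k\equiv1$, and fix $\lambda$ and $h,\gamma,\epsilon$ as in Assumption 1. By Theorems 1(a) and 3(a), the worst-case iteration count $K(S)$ satisfies
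$$\lceil N\rceil-M-5\le\liminf_{S\to\infty}\frac{\log K(S)}{\log S}\le\limsup_{S\to\infty}\frac{\log K(S)}{\log S}\le\lceil N\rceil+1.$$
Together with part (c), this shows that mirror ascent is polynomial in $S$, $1/\kappa$ and $1/\epsilon$ if and only if $h$ is not steep.

**Remark 5.** For the entropy with $\eta_k\equiv1/2$ and $\lambda=S^a$, $0\le a\le1$, parts (b) give the bounds of Remark 4 multiplied by $1-a$. At $\lambda=C'(\lceil N\rceil+1)S$, the averaged method needs only $O(C')$ iterations. Without averaging, the same $\lambda$ still requires $(S/C)^n$ iterations.

## 6 Conclusion

For steep statewise mirror maps, the polynomial guarantee of BGPO extends neither to optimality nor to Euclidean stationarity, even on tabular MDPs. We located the worst-case exponent of $S$ up to an additive $O(\log(2/(1-\gamma)))$ and determined how averaging reduces it for the entropy. Our upper bounds use exact gradients. Our lower bounds do not cover maps that couple states or change over time, and some such restriction is necessary because time-varying maps include PMD.

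## A Appendix

We begin with three standard facts.

**Lemma 1.** *Both $J$ and $\tilde J$ have gradient norm at most $1/\kappa$ and are $L_0$-smooth with $L_0=4/\kappa^2$. For fixed $\gamma$, we have $|J-\tilde J|+\|\nabla J-\nabla\tilde J\|=O(\zeta)$ uniformly on $\Theta$.*

*Proof.* The expected reward at step $t$ is multi-affine in the policies used at steps $0,\dots,t$. Along a direction with entries in $[-1,1]$, differentiating in one of these policies contributes at most 1 in absolute value, and differentiating in two contributes at most 2. The first and second derivatives are thus bounded by $t+1$ and $2t(t+1)$. Summing with weights $\kappa\gamma^t$ gives the first claim. Truncation changes the value and gradient by $O(H\gamma^H)=O(\zeta)$, and the reparameterization changes them by $O(\zeta)$. ∎

**Lemma 2.** *Let $f\in\{J,\tilde J\}$ and $\lambda\le\kappa^2/8$. Then*
$$\|\Delta\theta_k\|^2/\alpha_k\le\langle v_k,\Delta\theta_k\rangle\le2\big(f(\theta_{k+1})-f(\theta_k)\big)+2\alpha_k\|v_k-\nabla f(\theta_k)\|^2.$$

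*Proof.* By strong convexity, $v_k(s)\Delta\theta_k(s)\ge0$ and $|\Delta\theta_k(s)|\le\alpha_k|v_k(s)|$. This gives the first inequality. Smoothness and Young's inequality give
$$f(\theta_{k+1})-f(\theta_k)\ge\langle v_k,\Delta\theta_k\rangle-\alpha_k\|v_k-\nabla f(\theta_k)\|^2-\Big(\frac1{4\alpha_k}+\frac{L_0}2\Big)\|\Delta\theta_k\|^2.$$
Since $L_0\alpha_k\le1/2$, the last subtracted term is at most $\frac12\langle v_k,\Delta\theta_k\rangle$. ∎

**Lemma 3.** *Let $\theta^*\in\{0,1\}^S$ be optimal and $e_k=V^*-V_k$. With exact gradients,*
$$V_{k+1}(s)-V_k(s)\ge A_k(s)\Delta\theta_k(s)\ge0,\tag{5}$$
$$A_k(s)(\theta^*(s)-\theta_k(s))\ge e_k(s)-\gamma\|e_k\|_\infty.\tag{6}$$

*Proof.* Let $P_\theta$ be the transition matrix of $\theta$. The Bellman equations give $V_{k+1}-V_k=\sum_{t\ge0}(\gamma P_{\theta_{k+1}})^t(A_k\Delta\theta_k)$, and the entrywise product $A_k\Delta\theta_k$ is nonnegative. They also give $A_k(\theta^*-\theta_k)=e_k-\gamma P_{\theta^*}e_k$. ∎

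### A.1 Proof of the Lower Bound with Exact Gradients

We work on $\mathcal M(S)$ with $S\ge\Lambda^2$, under Assumption 1. Put
$$z_k(s)=h'(\theta_k(s)),\qquad \xi_k=v_k-g_k,\qquad R_k=\bar\lambda+t_k/S.$$
Note that $z_1=0$, and that $z_k(s)\le1/4$ implies $\theta_k(s)\le3/4$. We also have
$$h'(y)\ge-B/y,\qquad \int_{-\infty}^0\phi=\int_0^{1/2}(-h')=B,\tag{7}$$
where the inequality follows from convexity.

We treat two regimes together. The first allows gradient errors, for later use in Theorem 2.

- **Regime I.** We have $\lambda\le\kappa^2/8$, and either $\eta_k\equiv1$ or Assumption 2 holds. For all $k$,
$$\lambda\|v_k\|_\infty\le1\quad\text{and}\quad\sum_{j<k}\alpha_j\|\xi_j\|^2\le(1+t_k)/S^2.$$
- **Regime II.** We have $\lambda\ge\Lambda$, $\eta_k\equiv1$ and $\xi_k\equiv0$.

In both regimes, the Cauchy–Schwarz inequality gives
$$\sum_{j<k}\alpha_j\|\xi_j\|\le(1+t_k)/S\le R_k.\tag{8}$$

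**Lemma 4.** *In both regimes, for every state $s$ and $a\in\{0,1\}$,*
$$|\Delta z_k(s)-\alpha_kg_k(s)|\le\alpha_k\big(g_k(s)^2/8+9\|\xi_k\|\big),\tag{9}$$
$$B-D(a,\theta_k(s))\le\sum_{j<k}(a-\theta_j(s))\Delta z_j(s)\le B+R_k.\tag{10}$$

*Proof.* We suppress $s$. If $\eta_k=1$, then $\Delta z_k=\alpha_kv_k$ and (9) is immediate. Otherwise we are in Regime I, and
$$\phi(z_k+\Delta z_k)-\phi(z_k)=\eta_k\big(\phi(z_k+\lambda v_k)-\phi(z_k)\big),$$
with $\Delta z_k$ between $0$ and $\lambda v_k$. By the mean value theorem and Assumption 2, $\Delta z_k=\alpha_kv_ke^u$ for some $|u|\le\lambda|v_k|\le1$. Hence
$$|\Delta z_k-\alpha_kg_k|\le\alpha_k(|\xi_k|+2\lambda v_k^2)\le\alpha_k(|\xi_k|+4\lambda g_k^2+4\lambda\xi_k^2).$$
Now (9) follows from $\lambda\le1/32$ and $\lambda|\xi_k|\le2$.

The three-point identity reads
$$(a-\theta_j)\Delta z_j=D(a,\theta_j)-D(a,\theta_{j+1})+D(\theta_j,\theta_{j+1}).$$
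Here $0\le D(\theta_j,\theta_{j+1})\le\Delta z_j\Delta\theta_j$ and $D(a,\theta_1)=B$. So (10) follows once we show $\sum_{j<k}\Delta z_j\Delta\theta_j\le R_k$.

In Regime I, $\Delta z_j(s)\Delta\theta_j(s)\le\lambda\langle v_j,\Delta\theta_j\rangle$, because every term of this inner product is nonnegative. Lemma 2 then bounds the sum by $2\lambda(1+(1+t_k)/S^2)\le R_k$. In Regime II, (5) gives $\Delta z_j\Delta\theta_j=\lambda d_jA_j\Delta\theta_j\le\lambda(V_{j+1}-V_j)$, so the sum is at most $\lambda$. ∎

The next lemma shows that little occupancy passes a blocked gate.

**Lemma 5.** *Suppose gate $i$ is blocked at all iterations $j<k$. If $i\ge1$, then for $s\in\{s_i,w_i\}$,*
$$\theta_j(s)\le3/4\quad(j\le k),\qquad g_j(s)\le-\mu\delta_i/16\quad(j<k).\tag{11}$$
*For every $i\ge0$,*
$$\sum_{j<k}\alpha_j\ell_j(i)\le34\bar BR_k/\delta_i.\tag{12}$$

*Proof.* Whenever $g_j(s)\le0$, (9) gives
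$$\Delta z_j(s)\le\alpha_j\big(g_j(s)/2+9\|\xi_j\|\big).\tag{13}$$
Let $i\ge1$. If both coordinates are at most $3/4$ at a blocked iteration, then (3) and (4) give the gradient bounds in (11) at that iteration. If this holds at all iterations before $j$, then (8) and (13) give
$$z_j(s)\le-\mu\delta t_j/32+9(1+t_j)/S\le9/S\le1/4.$$
This proves (11) by induction.

Now combine (8), (13) and (10) with $a=0$. For $s=s_i$, and for $s=w_i$ if $i\ge1$, we obtain
$$\sum_{j<k}\alpha_j\theta_j(s)|g_j(s)|\le2(B+10R_k)\le2\bar BR_k.$$
Since $|g_j(s_i)|\ge\delta_id_j(s_i)$ and $|g_j(w_i)|\ge\mu\delta_i/16$, (12) follows. ∎

Let $k_i$ be the first iteration at which gate $i$ is not blocked, and let $T_i=t_{k_i}$. Both are infinite if there is no such iteration. By (G1) and (G2), $2\le k_0\le k_1\le\dots\le k_n$.

**Lemma 6.** *If $1\le i<n$ and $T_i\ge\Lambda\bar\lambda$, then $T_{i+1}\ge ST_i/\Lambda$.*

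*Proof.* We may assume $k=k_{i+1}<\infty$. At an iteration $j<k$, write $p=\theta_j(s_i)$, $q=\theta_j(w_i)$ and $x=x_j(i)$. Equations (3) and (4) relate the gradients of the gate and the valve:
$$(1-p)g_j(s_i)\le(1-q)\big(g_j(w_i)-\mu\delta/16\big)+x.$$
Moreover, $g_j(s_i)^2\le2\mu^2(1-q)+2x$ and $g_j(w_i)^2\le\mu^2$. Applying (9) at both states yields
$$(1-p)\Delta z_j(s_i)\le(1-q)\Delta z_j(w_i)-\alpha_j(1-q)\mu\Big(\frac\delta{16}-\frac{3\mu}8\Big)+2\alpha_jx+18\alpha_j\|\xi_j\|.$$
Here $\delta/16-3\mu/8\ge\delta/32$.

Sum over $j<k$. Use (10) with $a=1$, taking its lower bound for the gate and its upper bound for the valve. Bound the terms in $x$ by (4) and by (12) for gate $i+1$, and bound the errors by (8). This gives
$$\frac{\mu\delta}{32}\sum_{j<k}\alpha_j(1-\theta_j(w_i))\le D(1,\theta_k(s_i))+23R_k+\frac{68\bar BR_k}\delta.\tag{14}$$

By (11), the sum on the left is at least $T_i/4$. Gate $i+1$ is not blocked at $k$, so $\theta_k(s_i)>\delta$ by (G2). Then (7) gives $D(1,\theta_k(s_i))\le B+B/\delta$, and the right side of (14) is at most $72\bar BR_k/\delta$. Therefore
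$$\bar\lambda+\frac{T_{i+1}}S=R_k\ge\frac{\mu\delta^2}{9216\bar B}\,T_i\ge\frac{2T_i}\Lambda.$$
Since $\bar\lambda\le T_i/\Lambda$, the claim follows. ∎

**Lemma 7.** *In both regimes, $T_1\ge\bar\lambda S/\Lambda$.*

*Proof.* *Regime I.* Here the lock provides the delay. Suppose that $k=k_0$ is finite and $t_k<S/\Lambda$, so that $R_k\le2$. We have
$$A(l_a)=\gamma^{a-1}\prod_{a'<a}\theta(l_{a'}),\qquad d(l_a)\le\frac MS+\ell(0)\gamma^{M-a+1}\prod_{a'>a}\theta(l_{a'}).$$
While all lock coordinates are at most $3/4$, it follows that
$$0\le g(l_a)\le M/S+W_0(3/4)^{M-1}\ell(0).$$
Suppose this holds at all iterations before some $j\le k$. Then (8), (9), (12) and $W_0/\delta_0=4/\kappa$ give
$$z_j(l_a)\le\frac{9M}{8\Lambda}+408\Big(\frac34\Big)^M\frac{\bar B}\kappa+\frac{18}\Lambda\le\frac14.$$
By induction, all lock coordinates are at most $3/4$ at iteration $k$. By (G1), gate 0 is then blocked at $k_0$, a contradiction. Thus $T_1\ge T_0\ge S/\Lambda$.

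*Regime II.* Here the first step provides the delay. We may assume $k=k_1<\infty$. All gates are blocked at iteration 1, so (4) gives $z_2(s_0)\le-\lambda\mu\delta/8$.

Let $s\in\{s_1,w_1\}$. By (11), $-\lambda\le\Delta z_j(s)\le-\lambda\mu\delta/16$ for $j<k$. In particular, $\theta_2(s)\le16B/(\lambda\mu\delta)$ by (7). Write $\theta_j=\theta_{j+1}+|\Delta\theta_j|$. The first part gives a lower Riemann sum for $\phi$ and the second telescopes, so
$$\sum_{2\le j<k}\theta_j(s)|\Delta z_j(s)|\le\int_{-\infty}^0\phi+\lambda\theta_2(s)\le\frac{17B}{\mu\delta}.$$
Since $|g_j(s_1)|\ge\delta d_j(s_1)$ and $|g_j(w_1)|\ge\mu\delta/16$, we get
$$\sum_{2\le j<k}\lambda\ell_j(1)\le\frac{289B}{\mu\delta^2}.$$
By (G2), $\theta_k(s_0)>\delta$. Hence (7) and (4) give
$$-\frac B\delta\le z_k(s_0)\le-\frac{\lambda\mu\delta}8+\frac{2T_1}S+\frac{289B}{\mu\delta^2}.$$
Since $\lambda\ge\Lambda\ge4640B/(\mu^2\delta^3)$, it follows that $T_1\ge\lambda S\mu\delta/32\ge\lambda S/\Lambda$. ∎

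**Lemma 8.** *In both regimes, $J^*-J(\theta_k)>\epsilon/\gamma$ whenever $t_k<\bar\lambda(S/\Lambda)^n$.*

*Proof.* Since $S\ge\Lambda^2$, Lemmas 6 and 7 give $T_n\ge\bar\lambda(S/\Lambda)^n$. While gate $n$ is blocked, $V(s_n)\le y_n\le\kappa W_n$, whereas $V^*(s_n)\ge W_n$. At least $\gamma S$ states feed $s_n$. Therefore
$$J^*-J(\theta_k)\ge\gamma^3W_n=\gamma^{\lceil N\rceil-2}>\epsilon/\gamma.\qquad∎$$

*Proof of Theorem 1.* Put $C_1=18\Lambda/\kappa^2$ and suppose $S\ge C_1^2\bar\lambda$. Let $U=\lceil8\lambda/\kappa^2\rceil$ and $S'=\lfloor S/U\rfloor$. Then $\bar\lambda\le U\le9\bar\lambda/\kappa^2$ and
$$S'/\Lambda\ge S/(C_1\bar\lambda)\ge\Lambda.$$
Take $U$ disjoint copies of $\mathcal M(S')$ and make the remaining states absorbing. The copies contain at least a fraction $1-1/S'\ge\gamma$ of the states.

Occupancies in each copy are multiplied by $S'/S\le1/U$. Each copy therefore follows (1) with step size $\lambda S'/S\le\kappa^2/8$, and its cumulative step size is at most $t_k/\bar\lambda$. If $\eta_k\equiv1$ or Assumption 2 holds, each copy is in Regime I. Lemma 8 then gives a gap above $\epsilon$ whenever
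$$t_k<\bar\lambda\big(S/(C_1\bar\lambda)\big)^n.$$
Since $C=C_1\Lambda$, this proves (b), and it proves (a) for $\lambda<\Lambda$. For $\lambda\ge\Lambda$, part (a) follows from Lemma 8 in Regime II. ∎

### A.2 Proof of the Lower Bound for BGPO and VR-BGPO

We show that the sampled run is in Regime I with high probability. Throughout, $S$ is large, and $\tilde O$ hides the fixed constants and powers of $\log S$. Put $\chi_k=v_k-\nabla\tilde J(\theta_k)$, and let $\mathbb E_k$ condition on $\tau_1,\dots,\tau_k$.

For a trajectory drawn at $\theta$, let $I_t=1/p_t(\theta)$. Then $\mathbb EI_t^j\le2\zeta^{1-j}$ for $j\ge1$, and $\|\hat g\|\le\sum_tI_t$. Hence $\mathbb E\|\hat g\|^2\le\sigma^2:=2H^2/\zeta$.

For VR-BGPO, let $K$ be the first $k$ with $\|\chi_k\|>\zeta^{-3/4}$. For BGPO, put $K=\infty$; there $v_k$ is a convex combination of estimates, so $\|v_k\|\le H/\zeta$. In both cases $\lambda\|v_k\|\le1$ for $k<K$.

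The following recursion is that of Huang et al., with the dependence on $\zeta$ made explicit.

**Lemma 9.** *On the event $k<K$,*
$$\mathbb E_k\|\chi_{k+1}\|^2\le(1-\beta_{k+1})\|\chi_k\|^2+2\beta_{k+1}^2\sigma^2+\Gamma_k\|\Delta\theta_k\|^2,\tag{15}$$
*where $\Gamma_k=L_0^2/\beta_{k+1}$ for BGPO and $\Gamma_k=\Gamma:=144H^4\zeta^{-3}$ for VR-BGPO. In both cases $\Gamma_k\alpha_k^2=\tilde O(\zeta)\beta_{k+1}$.*

*Proof.* Write $\beta=\beta_{k+1}$ and $\nu=\hat g(\tau_{k+1}|\theta_{k+1})-\nabla\tilde J(\theta_{k+1})$. For BGPO,
$$\chi_{k+1}=(1-\beta)\big(\chi_k+\nabla\tilde J(\theta_k)-\nabla\tilde J(\theta_{k+1})\big)+\beta\nu.$$
Since $\mathbb E_k\nu=0$, Young's inequality and Lemma 1 give (15).

For VR-BGPO,
$$\chi_{k+1}=(1-\beta)\chi_k+\beta\nu+(1-\beta)(Y_{k+1}-\mathbb E_kY_{k+1}),$$
so it suffices to show $2\mathbb E_k\|Y_{k+1}\|^2\le\Gamma\|\Delta\theta_k\|^2$. Take $I_t$ at $\theta_{k+1}$. Then $|p_t(\theta_k)I_t-1|\le\|\Delta\theta_k\|I_t$. These bounds sum to at most $1/2$, because $\|\Delta\theta_k\|=O(\zeta^{5/4})$ for $k<K$. Consequently
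$$|\rho_{k+1}-1|\le2\|\Delta\theta_k\|\sum_tI_t,\qquad \frac1{p_t(\theta_k)}\le2I_t,\qquad \Big|\frac1{p_t(\theta_k)}-I_t\Big|\le2\|\Delta\theta_k\|I_t^2.$$
Thus $\|Y_{k+1}\|\le6\|\Delta\theta_k\|(\sum_tI_t)^2$. The bound $\mathbb E_k(\sum_tI_t)^4\le2H^4\zeta^{-3}$ completes the proof of (15). The last claim follows from $\lambda\le K_0\zeta^2$ and the definition of $\beta_{k+1}$. ∎

*Proof of Theorem 2.* We first bound $\Pr(K<\infty)$ for VR-BGPO. Define
$$X_k=\|\chi_k\|^2+2\Gamma\alpha_k\big(1-\tilde J(\theta_k)\big)+2\sigma^2\sum_{j>k}\beta_j^2.$$
The sequence $\alpha_k$ decreases, and $2\Gamma\alpha_k^2\le\beta_{k+1}$. So (15) and Lemma 2 show that $X_{\min\{k,K\}}$ is a nonnegative supermartingale. Since $\sum_j\beta_j^2=O(1)$, we have $\mathbb EX_1=\tilde O(1/\zeta)$. The maximal inequality gives
$$\Pr(K<\infty)\le\zeta^{3/2}\,\mathbb EX_1=\tilde O(\zeta^{1/2}).$$

Next, for either algorithm, let $E_k=\mathbb E[\|\chi_k\|^2\mathbf 1\{k\le K\}]$. Substituting $\|\Delta\theta_k\|^2\le2\alpha_k^2(\|\chi_k\|^2+\kappa^{-2})$ into (15) gives
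$$E_{k+1}\le(1-\beta_{k+1}/2)E_k+2\beta_{k+1}^2\sigma^2+\tilde O(\zeta)\beta_{k+1}.$$
Beyond a constant index we have $(1-\beta_{k+1}/4)\beta_{k+1}\le\beta_{k+2}$, and up to that index $E_k=O(\sigma^2)$. Induction therefore gives $E_k=O(\sigma^2\beta_{k+1})+\tilde O(\zeta)$.

Consider
$$Z=\sum_{k<K,\ t_k<S^n}\frac{\alpha_k\|\chi_k\|^2}{1+t_{k+1}}.$$
The weights $\alpha_k/(1+t_{k+1})$ over $t_k<S^n$ sum to $O(\log S)$. Indices with $\beta_{k+1}\le\zeta^2$ have $E_k=\tilde O(\zeta)$. The other indices satisfy $k=O(\zeta^{-4})$. Since $\eta_k\beta_{k+1}=O(1/k)$, their additional contribution to $\mathbb EZ$ is $\tilde O(\lambda\sigma^2)=\tilde O(\zeta)$. Hence $\mathbb EZ=\tilde O(S^{-3})$.

By Markov's inequality, with probability $1-\tilde O(1/S)$ we have both $K=\infty$ and $Z\le1/(4S^2)$. On this event, replace $v_k$ by $g_k$ once $t_k\ge S^n$, which leaves the iterates in the theorem unchanged. For the earlier indices, Lemma 1 gives $\|\xi_k\|^2\le2\|\chi_k\|^2+O(\zeta^2)$. Thus, for every $k$,
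$$\sum_{j<k}\alpha_j\|\xi_j\|^2\le2Z(1+t_k)+O(\zeta^2)t_k\le(1+t_k)/S^2.$$
The run is in Regime I. Lemmas 8 and 1 now give $\max_\Theta\tilde J-\tilde J(\theta_k)>\epsilon/\gamma-O(\zeta)>\epsilon$ whenever $t_k<(S/\Lambda)^n$. ∎

### A.3 Proof of the Upper Bounds

We may assume $\sum_k\alpha_k=\infty$, since an iterate does not depend on later step sizes. Put $D_k(s)=D(\theta^*(s),\theta_k(s))$. Assumption 3 and the three-point inequality for the mirror step give, at each state,
$$D_{k+1}-D_k\le\eta_k\big(D(\theta^*,\tilde\theta_{k+1})-D_k\big)\le-\alpha_kd_kA_k(\theta^*-\tilde\theta_{k+1}).\tag{16}$$

**Lemma 10.** *Suppose $\omega\ge0$ and $D_{j+1}(s)-D_j(s)\le\omega\alpha_j$ for all $j$ and $s$. For every $k$ and $\epsilon_0\in(0,1]$, there is $k'\ge k$ with $\|e_{k'}\|_\infty\le\gamma\|e_k\|_\infty+\epsilon_0$ and*
$$t_{k'}-t_k\le\frac{3\lambda}{\epsilon_0}+\frac{2S}{\epsilon_0}\Big(\|D_k\|_\infty+\frac{2\lambda\omega}{\epsilon_0}\Big).$$

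*Proof.* Suppose $e_{k''}(s)>\gamma\|e_k\|_\infty+\epsilon_0$ for some state $s$ and some $k''\ge k$. The errors are nonincreasing by (5). So for $k\le j<k''$, (5) and (6) give
$$A_j(s)\big(\theta^*(s)-\tilde\theta_{j+1}(s)\big)\ge\epsilon_0-\frac{e_j(s)-e_{j+1}(s)}{\eta_j}.$$
Call $j$ *fast* if $e_j(s)-e_{j+1}(s)\ge\eta_j\epsilon_0/2$. Because $e_k(s)\le1$, the fast steps have total step size at most $2\lambda/\epsilon_0$. Together they raise $D_j(s)$ by at most $2\lambda\omega/\epsilon_0$. By (16), every other step lowers $D_j(s)$ by at least $\alpha_j\epsilon_0/(2S)$. Since $D_{k''}(s)\ge0$,
$$t_{k''}-t_k\le\frac{2\lambda}{\epsilon_0}+\frac{2S}{\epsilon_0}\Big(D_k(s)+\frac{2\lambda\omega}{\epsilon_0}\Big).$$
The required accuracy is therefore reached eventually. Let $k'\ge k$ be the first index that reaches it. If $k'>k$, apply the last bound to $k''=k'-1$ and use $\alpha_{k''}\le\lambda$. ∎

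*Proof of Theorem 3.* Apply Lemma 10 successively $n'=\lceil N\rceil+1$ times, starting from $k=1$, with $\epsilon_0=\kappa^2\epsilon$. The final error is at most $\gamma^{n'}+\epsilon_0/\kappa\le\epsilon$, and it never increases afterwards. It remains to bound the time taken.

Since $\|D_k\|_\infty\le B+\omega t_k$, each application gives $t_{k'}\le u_1t_k+u_2$, where
$$u_1=1+\frac{2S\omega}{\epsilon_0},\qquad u_2=\frac{3\lambda+2SB}{\epsilon_0}+\frac{4S\lambda\omega}{\epsilon_0^2}.$$
The total time is thus at most $n'u_2u_1^{n'-1}$.

(a) By (16), we may always take $\omega=1/\kappa$. Up to factors polynomial in $\bar B$, $1/\kappa$ and $1/\epsilon$, we then have $u_1=O(S)$ and $u_2=O(\bar\lambda S)$.

(b) For the entropy, $D_k(s)$ is minus the logarithm of the probability of the optimal action. One averaged step multiplies this probability by at least $1-\eta_k$, so $D_{k+1}-D_k\le2\eta_k$. We may therefore take
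$$\omega=\min\{1/\kappa,\,2/\lambda\}\le2/(\kappa\bar\lambda).$$
Up to the same polynomial factors, $u_1-1=O(S/\bar\lambda)$ and $u_2=O(\bar\lambda+S)$.

(c) If $h$ is not steep, then $D(\theta^*(s),\cdot)\le D(1,0)=|h'(0)|$ on $[0,1]$. The first inequality in (16) allows $\omega=|h'(0)|/\lambda$. Using $\|D_k\|_\infty\le|h'(0)|$ directly in Lemma 10, each of the $n'$ applications takes time at most $3\lambda/\epsilon_0+6S|h'(0)|/\epsilon_0^2$. ∎
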